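# Pure equilibria of Poisson Dynkin games with heterogeneous risk attitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies Dynkin games in which each player may stop only at her own Poisson signal times, and the two players evaluate the same payment through different risk-sensitive functions. We ask whether this disagreement can force them to randomize, and prove that it cannot. For any two continuous, strictly increasing functions, and any bounded payoffs adapted to a Brownian filtration, there is a subgame-perfect equilibrium in which each player stops at her first signal inside a stopping region. No Markov structure, ordering of the obstacles, or comparability of the risk attitudes is needed. The result also covers Poisson wars of attrition and preemption games. It fails under arbitrarily small exercise fees.

*Keywords*: Dynkin games, Poisson signal times, heterogeneous risk attitudes, pure equilibria, backward stochastic differential equations

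*Mathematics Subject Classification*: 91A15, 91A55, 60H30.

## 1 Introduction

A risk-sensitive agent values a random payment $R$ by its certainty equivalent $g^{-1}(\mathbb E[g(R)])$. Liang and Sun [14] solved the Dynkin game in which one player minimizes this quantity, the other maximizes it, and each can stop only at the arrivals of her own Poisson process. Their saddle point is simple: a player stops at the first signal that falls in her stopping region. Both players use the same function $g$, and the case of two functions is left open in [14, Section 6].

In this paper, the players have functions $g_1$ and $g_2$, and we ask: *can a difference in risk attitudes alone force them to randomize?* They still have opposite preferences over sure payments, but no longer over lotteries, so the game is nonzero-sum. Nonzero-sum Poisson stopping games can require randomization, even with deterministic payoffs arbitrarily close to zero-sum ones (Proposition 5.1). Nevertheless, the answer is no for every pair $(g_1,g_2)$ (Theorem 2.2).

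The difficulty is that the single Lipschitz backward stochastic differential equation (BSDE) of [14] becomes a non-Markovian system with a discontinuous generator. When one player is indifferent, her choice still matters to the other. Our starting point is that the sign of this effect depends only on whose certainty equivalent is larger. The system is therefore monotone on each side of the curve where the two certainty equivalents agree. The two sides carry different orders, however, and a solution may cross the curve infinitely often. We handle this by working with families of solutions that can be spliced at stopping times. The main step shows that approximate purity survives decreasing limits of such families. It uses the fact that a nonnegative Itô process in a Brownian filtration cannot be sticky at zero. We prove this by the correlated-copy method of Tsirelson [17], which Warren [18] applied to sticky Brownian motion.

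As for earlier work, optimal stopping at Poisson times goes back to Dupuis and Wang [2], and zero-sum games were treated in [8, 12, 13, 14]. The closest nonzero-sum results are explicit threshold equilibria in one-dimensional Markov models. Gapeev [3] considers linear payoffs of a geometric Brownian motion with two Poisson clocks. Pérez, Rodosthenous and Yamazaki [16] consider a Lévy model with one constrained player. For other games with Poisson moves, Lovo and Tomala [15] obtain Markov perfect equilibria with a correlation device. The pure equilibria of He and Sun [7] for perfect-information games depend on the whole history, which here would include past signals.

Without Poisson constraints, game options between utility maximizers were studied by Kühn [11] and by Hamadène and Zhang [6]. Décamps, Gensbittel and Mariotti [1] show that a war of attrition may have no pure Markov perfect equilibrium. BSDE systems with irregular generators arising from games are solved in [4, 5] under Markovian assumptions.

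Section 2 formulates the game and states the theorem, and Section 3 proves it. Section 4 relates it to randomized stopping. Section 5 gives applications and the counterexample, and Section 6 concludes.

## 2 Constrained Dynkin games with two risk-sensitive criteria

Let $W$ be a finite-dimensional Brownian motion with augmented filtration $\mathbb F$. Let $N^1,N^2$ be Poisson processes with intensities $\lambda_1,\lambda_2>0$. The three processes are independent and generate the augmented filtration $\mathbb G$. Fix a horizon $T>0$. The control set $\mathcal R^i$ consists of the $\mathbb G$-stopping times whose value is an arrival time of $N^i$ or $\infty$.

Player I chooses $\sigma\in\mathcal R^1$ and Player II chooses $\tau\in\mathcal R^2$. As in [14], Player I pays Player II
$$R=\int_0^{\sigma\wedge\tau\wedge T}e^{-rs}f_s\,ds+e^{-rT}\xi 1_{\{\sigma\wedge\tau\ge T\}}+e^{-r\tau}L_\tau 1_{\{\tau<T,\tau\le\sigma\}}+e^{-r\sigma}U_\sigma 1_{\{\sigma<T,\sigma<\tau\}}.$$
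Player I minimizes $\mathbb E[g_1(R)]$ and Player II maximizes $\mathbb E[g_2(R)]$. Put
$$G^i_t(x)=g_i\Big(e^{-rt}x+\int_0^te^{-rs}f_s\,ds\Big),\tag{2.1}$$
and let $L^i_t=G^i_t(L_t)$, $U^i_t=G^i_t(U_t)$ and $\xi^i=G^i_T(\xi)$. Then $g_i(R)$ equals
$$R^i(\sigma,\tau)=\xi^i1_{\{\sigma\wedge\tau\ge T\}}+L^i_\tau1_{\{\tau<T,\tau\le\sigma\}}+U^i_\sigma1_{\{\sigma<T,\sigma<\tau\}}.\tag{2.2}$$
We study (2.2) under an assumption that does not require the form (2.1).

**Assumption 2.1.** The variables $\xi^1,\xi^2$ are bounded and $\mathcal F_T$-measurable. Moreover, $L^i_t=G^i_t(L_t)$ and $U^i_t=G^i_t(U_t)$, where $L,U$ are bounded and $\mathbb F$-progressive. Each $G^i$ is an $\mathbb F$-adapted random field that is continuous in $(t,x)$, strictly increasing in $x$, and uniformly bounded for $x$ in bounded sets.

For $\mathbb F$-progressive sets $A,B\subset[0,T]\times\Omega$, let $\sigma_A$ be the first arrival of $N^1$ in $A$, and let $\tau_B$ be the first arrival of $N^2$ in $B$. We call these *region strategies*. They ignore past signals, so they do not use them as a hidden randomizing device. They also remain available when each player sees only her own clock.

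### 2.1 Main result

Let $H(x)=\{0\}$ for $x<0$, $H(0)=[0,1]$, and $H(x)=\{1\}$ for $x>0$. Write $\mathbb E_t$ for $\mathbb E[\,\cdot\,|\mathcal F_t]$. The characterizing system is
$$Y^i_t=\mathbb E_t\Big[\xi^i+\int_t^T\big(\lambda_1a_s(U^i_s-Y^i_s)+\lambda_2b_s(L^i_s-Y^i_s)\big)ds\Big],\quad i=1,2,\tag{2.3}$$
$$a_t\in H(Y^1_t-U^1_t),\qquad b_t\in H(L^2_t-Y^2_t)\qquad dt\otimes d\mathbb P\text{-a.e.}\tag{2.4}$$
A *solution* is a triple $(Y,a,b)$ satisfying these relations, with $Y$ bounded and continuous and $a,b$ progressive. It is *pure* if $a,b\in\{0,1\}$ a.e.

**Theorem 2.2.** *Under Assumption 2.1, the system (2.3)–(2.4) has a pure solution. With $A=\{a=1\}$ and $B=\{b=1\}$,*
$$\mathbb E[R^1(\sigma_A,\tau_B)]=Y^1_0\le\mathbb E[R^1(\sigma,\tau_B)],\qquad \mathbb E[R^2(\sigma_A,\tau_B)]=Y^2_0\ge\mathbb E[R^2(\sigma_A,\tau)]$$
*for all $\sigma\in\mathcal R^1$ and $\tau\in\mathcal R^2$. The same regions give an equilibrium of the game restarted at any $\mathbb G$-stopping time $\theta\le T$, with conditional payoffs $Y^i_\theta$.*

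**Remark 2.3.** Player I stops when $Y^1>U^1$, and Player II stops when $Y^2<L^2$. In [14], ties can be broken arbitrarily. Here each tie-break changes the opponent's value, and so her earlier decisions. The theorem says that all ties can be broken consistently without mixing.

## 3 Proof of Theorem 2.2

Until the final verification, stopping times are $\mathbb F$-stopping times with values in $[0,T]$. All of them are predictable, and all $\mathbb F$-martingales are continuous. We write $|\cdot|$ for the maximum norm, and "a.e." refers to $dt\otimes d\mathbb P$. Let $K-1$ bound all $|L^i|,|U^i|,|\xi^i|$. It then bounds $|Y|$ too. Put $\Lambda=\lambda_1+\lambda_2$ and $C=4\Lambda K+2$.

### 3.1 Families of solutions

Identify a triple satisfying (2.3) with the process
$$X_t=\Big(Y^1_t,\ Y^2_t,\ \mathbb E_t\int_t^Ta_s\,ds,\ \mathbb E_t\int_t^Tb_s\,ds\Big).$$
It belongs to the set $\mathbb X$ of processes $\mathbb E_t[(\xi^1,\xi^2,0,0)+\int_t^Th_s\,ds]$ with $h$ progressive and $|h|\le C/2$. Under the metric $\mathbb E\sup_t|X_t-X'_t|$, this set is complete and separable. Convergence in it implies weak $L^2$ convergence of $h$, and hence of $(a,b)$. For $X,X'\in\mathbb X$ and stopping times $\alpha\le\beta$,
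$$\big|(X-X')_\alpha-\mathbb E_\alpha(X-X')_\beta\big|\le C\,\mathbb E_\alpha[\beta-\alpha].\tag{3.1}$$

A nonempty set $\mathcal G\subset\mathbb X$ is a *family* if it allows *splicing*. This means that for all $X,X'\in\mathcal G$, every stopping time $\beta$ and every $E\in\mathcal F_\beta$, some member of $\mathcal G$ equals $X1_E+X'1_{E^c}$ on $[\beta,T]$.

The first lemma replaces compactness.

**Lemma 3.1.** *Let $\mathcal G_1\supset\mathcal G_2\supset\cdots$ be families, and let $\mathcal S=\bigcap_i\overline{\mathcal G_i}$. Suppose that, for each $i$, a process $\tilde X$ is the limit on $[\beta,T]$ of members of $\mathcal G_i$. Then some member of $\mathcal S$ equals $\tilde X$ on $[\beta,T]$.*

*In particular, $\mathcal S$ is a family, and closed families allow splicing along countable partitions.*

**Proof.** We use two standard facts. In a separable metric space, every chain of closed sets contains a decreasing sequence with the same intersection. Also, a bounded sequence of $\mathcal H$-measurable random vectors in $\mathbb R^4$ converges a.s. along some $\mathcal H$-measurable indices $m_1<m_2<\cdots$ (see [9]). The second fact gives the following statement, where closures are taken in $L^1$.

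$(*)$ Let $\mathcal Q_1\supset\mathcal Q_2\supset\cdots$ be uniformly bounded sets of pairs $(y,z)$. Here $y$ is an $\mathcal H$-measurable vector in $\mathbb R^4$, and $z$ is a random element of a separable Banach space. Suppose each $\mathcal Q_i$ is stable under pasting along events of $\mathcal H$. If $z$ lies in the closure of the projection of every $\mathcal Q_i$, then $(y,z)\in\bigcap_i\overline{\mathcal Q_i}$ for some $y$.

Indeed, take $(y_m,z_m)\in\mathcal Q_m$ with $z_m\to z$ a.s. Along suitable random indices, $(y_{m_j},z_{m_j})$ belongs to $\overline{\mathcal Q_j}$ and converges.

*Step 1.* Let $t^n_k=\beta\wedge k2^{-n}T$. Consider tuples $(y_k,\dots,y_{2^n})$ bounded by $K+CT$, where $y_j$ is $\mathcal F_{t^n_j}$-measurable and $y_{2^n}=\tilde X_\beta$. A *system* is a collection of sets $\mathcal P^n_k$ of such tuples, for $n\ge0$ and $0\le k\le2^n$, with three properties:

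- (a) Each $\mathcal P^n_k$ is nonempty, closed, and stable under pasting along $\mathcal F_{t^n_k}$.
- (b) Deleting the first entry maps $\mathcal P^n_k$ onto $\mathcal P^n_{k+1}$.
- (c) The map $p$ that deletes the odd-indexed entries sends $\mathcal P^{n+1}_{2k}$ into $\mathcal P^n_k$.

A system exists. Take the tuples $y$ such that $(y,\tilde X_{\cdot\vee\beta})$ lies, for every $i$, in the closure of
$$\{(X_{t^n_k},\dots,X_{t^n_{2^n}},X_{\cdot\vee\beta}):X\in\mathcal G_i\}.$$
Splicing gives stability under pasting. Then $(*)$ gives (b), and hence nonemptiness. Property (c) is clear.

By $(*)$, the intersection of a chain of systems is a system. So Zorn's lemma gives a minimal system $\mathcal P$. By $(*)$ again, the sets $\overline{p\,\mathcal P^{n+1}_{2k}}$ form a system contained in $\mathcal P$. Thus $p\,\mathcal P^{n+1}_0$ is dense in $\mathcal P^n_0$.

*Step 2.* We finish with the Mittag-Leffler argument. Choose $y^n\in\mathcal P^n_0$ successively so that $\sum_j\mathbb E|(py^{n+1})_j-y^n_j|\le2^{-n}$. Then $\bar y^n=\lim_mp^{m-n}y^m$ belongs to $\mathcal P^n_0$, and $p\bar y^{n+1}=\bar y^n$.

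Fix $i$, and choose $X^n\in\mathcal G_i$ with
$$\sum_j\mathbb E|X^n_{t^n_j}-\bar y^n_j|+\mathbb E\sup_{t\ge\beta}|X^n_t-\tilde X_t|\le2^{-n}.$$
This sequence converges at each grid time. By (3.1) and Doob's inequality, it is Cauchy in $\mathbb X$. Its limit is determined by $(\bar y^n)$ and $\tilde X$, so it does not depend on $i$. Hence it lies in $\mathcal S$.

For the last assertions, take $\beta=T$ to see that $\mathcal S$ is nonempty, and then let $\tilde X$ be a spliced process. ∎

As a first application, let $\mathcal G_n$ consist of the triples that satisfy (2.3), have $a,b\in[0,1]$, and obey
$$(1-a)(Y^1-U^1)^++a(Y^1-U^1)^-\le1/n$$
together with the analogous bound for $b$. These conditions are closed in $\mathbb X$.

Each $\mathcal G_n$ is a family. To extend backwards from $\beta$, use the feedbacks $a=1\wedge n(Y^1-U^1)^+$ and $b=1\wedge n(L^2-Y^2)^+$. The resulting BSDE is Lipschitz once $Y$ is truncated at $\pm K$, and its solution stays within these bounds.

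Hence *the set of all solutions is a closed family*. Multiplying the generator by $1_{[0,\beta]}$, we also obtain a solution on $[0,\beta]$ for any $\mathcal F_\beta$-measurable terminal value bounded by $K$.

**Lemma 3.2.** *Let $\mathcal S$ be a closed family, $X,\hat X\in\mathcal S$ and $\pi\in(0,1)$. Let $\theta$ be a stopping time, and let $\eta>0$ be $\mathcal F_\theta$-measurable. There is $X'\in\mathcal S$ with*
$$|X'_\theta-\pi X_\theta-(1-\pi)\hat X_\theta|\le\eta,\qquad \mathbb E\sup_{t\ge\theta}|X'_t-\hat X_t|\le C'\sqrt\pi,$$
*where $C'$ depends only on $C$ and $T$.*

**Proof.** Let $E_n$ be the event that $\theta+1/n\le T$ and that $W^1_{\theta+1/n}-W^1_\theta$ is below its $\pi$-quantile. At time $(\theta+1/n)\wedge T$, splice $X$ on $E_n$ with $\hat X$ on $E_n^c$, and call the result $X^n$.

By (3.1), $X^n_\theta\to\pi X_\theta+(1-\pi)\hat X_\theta$ a.s. Doob's inequality gives $\mathbb E_\theta\sup_{t\ge\theta}|X^n_t-\hat X_t|\le2CT\sqrt\pi+C/n$. Now splice at $\theta$, using the first $n\ge\pi^{-1/2}$ for which the error is at most $\eta$. ∎

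### 3.2 Absence of stickiness

**Lemma 3.3.** *Let $m\ge0$ be bounded and optional on $[\alpha,\beta]$. Suppose that for some constant $C_1$ and all stopping times $\alpha\le\theta\le\theta'\le\beta$,*
$$m_\theta\ge\mathbb E_\theta\Big[m_{\theta'}-C_1\int_\theta^{\theta'}1_{\{m_t=0\}}dt\Big].\tag{3.2}$$
*Then $m_\theta\ge\mathbb E_\theta m_{\theta'}$ for all such $\theta,\theta'$.*

**Proof.** It suffices to treat $(\theta,\theta')=(\alpha,\beta)$.

*Step 1.* Put $\gamma=C_11_{[\alpha,\beta)}1_{\{m=0\}}$, and solve
$$V^n_t=\mathbb E_t\Big[m_\beta-\int_t^T\gamma_s\big(1\wedge n(V^n_s)^+\big)ds\Big].$$
By comparison, $V^n$ is nonnegative and decreases in $n$. Apply (3.2) between $\theta$ and the next time that $V^n\le1/n$, capped at $\beta$. This gives $V^n_\theta\le m_\theta+1/n$ for $\theta\in[\alpha,\beta]$. Taking a weak limit of the generators, we obtain a bounded process $V\ge0$ with
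$$dV=\mu\,dt+Z\,dW,\qquad0\le\mu\le\gamma,\qquad V_\beta=m_\beta,\qquad V_\theta\le m_\theta.$$
In particular, $\mu V=0$ a.e. It remains to prove that $\mu=0$.

*Step 2.* On an extension of the space, let $W'$ be a Brownian motion having correlation $\varrho\in(0,1)$ with $W$. Let $V',\mu',Z'$ be the same functionals of $W'$. Put $S=V+V'$, $D=V-V'$ and
$$\varepsilon=\mathbb E|D_T|+\mathbb E\int_0^T|\mu-\mu'|\,dt,\qquad\ell=\mathbb E\int_0^T1_{\{S=0\}}(\mu+\mu')\,dt.$$
By the strong continuity of the Ornstein–Uhlenbeck semigroup, $\varepsilon\to0$ as $\varrho\to1$. Since $S=0$ wherever $\mu\wedge\mu'>0$, we have $\ell\ge2\mathbb E\int_0^T\mu\,dt-\varepsilon$. So it is enough to show that
$$\ell\le\varepsilon+\sqrt{8C_1T\varepsilon}.\tag{3.3}$$

For $r>0$, define
$$\nu_r(\phi)=\mathbb E\int_0^T\phi\,\frac{S}{2r^2}e^{-S/r}\,d\langle S\rangle.$$
Itô's formula for $(S+2r)e^{-S/r}$ shows that $\nu_r(1)\to\ell$ as $r\to0$. Applied to $re^{-S/r}$ and to $|D|+re^{-|D|/r}-r$, it gives
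$$\mathbb E\int_0^T\frac{e^{-S/r}}r\,d\langle S\rangle\le2r+4C_1T,\qquad\mathbb E\int_0^T\frac{e^{-|D|/r}}r\,d\langle D\rangle\le2\varepsilon.$$
The process $|D|e^{-S/r}$ takes values in $[0,r]$, and its differential is
$$e^{-S/r}\Big(d|D|-\frac{|D|}r\,dS+\frac{|D|}{2r^2}\,d\langle S\rangle-\frac{\operatorname{sgn}D}r\,d\langle D,S\rangle\Big).$$
Take expectations. The first term contributes at least $-\varepsilon$, by Tanaka's formula. The second tends to zero with $r$, by dominated convergence. The last is controlled by the Kunita–Watanabe inequality and the two bounds above, since $|D|\le S$. Hence
$$\limsup_{r\to0}\nu_r(|D|/S)\le\varepsilon+\sqrt{8C_1T\varepsilon}.\tag{3.4}$$

Finally, apply Itô's formula to $F=(V^2+V'^2+\eta)^{1/2}$, with $\eta>0$. Its first derivatives are bounded by one, and its second-order term is at least $\frac{1-\varrho}4F^{-3}(V\wedge V')^2\,d\langle S\rangle$. Letting $\eta\downarrow0$ and using Fubini's theorem, we get
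$$\int_0^\infty\nu_r\big((1-|D|/S)^2\big)\frac{dr}r=\mathbb E\int_0^T1_{\{S>0\}}(1-|D|/S)^2\,\frac{d\langle S\rangle}{2S}<\infty.$$
So $\nu_r(1-|D|/S)\to0$ along a sequence $r\to0$. Together with (3.4), this proves (3.3). ∎

### 3.3 Local monotonicity and pure branches

Redefine $G^i_t$ to have slope one outside a compact interval containing the values of $L$ and $U$. Let $w_t(y)$ be the unique number $w$ such that $(y^1+w,y^2-w)$ lies on the increasing curve
$$\mathcal C_t=\{(G^1_t(x),G^2_t(x)):x\in\mathbb R\}.$$
The field $w$ is adapted and continuous. It is $1$-Lipschitz in $y$, decreasing in $y^1$ and increasing in $y^2$. Both $(L^1_t,L^2_t)$ and $(U^1_t,U^2_t)$ lie on $\mathcal C_t$.

Fix a solution $\hat X=(\hat Y,\hat a,\hat b)$. We call $[\alpha,\beta]$ *regular* for $\hat X$, with sign $\varsigma\in\{-1,1\}$ and size $\kappa>0$, if
$$C(\beta-\alpha)\le\kappa\qquad\text{and}\qquad\varsigma w_t(\hat Y_t)\ge8\kappa\ \text{ on }[\alpha,\beta).$$
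For another solution $X$, introduce the oriented differences
$$x_1=Y^1-\hat Y^1,\quad x_2=-\varsigma(Y^2-\hat Y^2),\quad u_1=a-\hat a,\quad u_2=\varsigma(b-\hat b).$$
Subtract the two systems, using $a(U^1-Y^1)=-(Y^1-U^1)^+$ and $b(L^2-Y^2)=(L^2-Y^2)^+$. This gives
$$x_ju_j\ge0,\qquad dx_j=(k_jx_j-c_ju_{3-j})\,dt+dM_j,\qquad j=1,2.\tag{3.5}$$
Here $M_j$ is a martingale, $0\le k_j\le\Lambda$, $c_1=\varsigma\lambda_2(L^1-\hat Y^1)$ and $c_2=-\varsigma\lambda_1(U^2-\hat Y^2)$.

The key observation is that, on $[\alpha,\beta)$,
$$c_j\ge c:=\kappa\min(\lambda_1,\lambda_2)\qquad\text{wherever }u_{3-j}\ne0\text{ and }|x|\le2\kappa.\tag{3.6}$$
Indeed, if $u_2\ne0$, then $L^2$ lies between $Y^2$ and $\hat Y^2$. So $|L^2-\hat Y^2|\le|w|$, where $w=w(\hat Y)$. Comparing the points $(L^1,L^2)$ and $(\hat Y^1+w,\hat Y^2-w)$ of $\mathcal C_t$ gives $\varsigma(L^1-\hat Y^1)\ge|w|$. The proof for $c_2$ is the same. The argument also applies to the difference of any two solutions whose $Y$-components are within $2\kappa$ of $\hat Y$.

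**Lemma 3.4.** *Let $[\alpha,\beta]$ be regular for $\hat X$. There is a pure solution on $[\alpha,\beta]$ with terminal value $\hat Y_\beta$, called the upper branch, with the following property.*

*Suppose that solutions $X^n$ satisfy $\delta_n\le x^n_j(\beta)\le\varepsilon_n$ on $\{\alpha<\beta\}$, for $j=1,2$ and constants $0<\delta_n\le\varepsilon_n\to0$. Then, on that event, they converge to the upper branch on $[\alpha,\beta]$. The values converge uniformly in probability and the controls converge in measure.*

*Reversing signs gives a pure lower branch.*

**Proof.** Work on $\{\alpha<\beta\}$. Consider two solutions within $2\kappa$ of $\hat Y$ whose oriented difference $z$ satisfies $z_j(\beta)\ge\delta>0$. We claim that $e^{-\Lambda t}z_j(t)\ge\delta e^{-\Lambda T}$ on $[\alpha,\beta]$.

Use backward induction over the times $(\alpha+kh)\wedge\beta$, where $Ch<\delta e^{-\Lambda T}$. If the bound holds at the end of a step, (3.1) makes both $z_j$ positive throughout that step. By (3.5)–(3.6), $e^{-\Lambda t}z_j$ is then a supermartingale there. This proves the claim.

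Sequences as in the statement exist by Section 3.1. By (3.1), they satisfy $|x^n|\le2\kappa$ for large $n$. Along a subsequence with $\varepsilon_{n+1}<\delta_n$, the claim shows that $x^n_j$ decreases strictly in $n$. At a.e. point, each control is therefore monotone in $n$, and lies in $\{0,1\}$ for all but at most one $n$. So the controls converge a.e. to pure controls, and $Y^n$ converges by (2.3). The limit is a solution. Any two sequences have subsequences that can be interlaced in this way, so the limit is unique. ∎

Next we show that a closed family contains the upper branch for as long as it has members strictly above $\hat X$.

**Lemma 3.5.** *Let $\mathcal S$ be a closed family of solutions, and let $[\alpha,\beta]$ be regular for $\hat X\in\mathcal S$. There is a stopping time $\rho^+\in[\alpha,\beta]$, increasing with $\mathcal S$, with the following properties.*

1. *No member of $\mathcal S$ has $x_1>0$ and $x_2>0$ at a time in $[\rho^+,\beta)$.*
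2. *For each $\varepsilon>0$, there is a stopping time $\rho'\in[\alpha,\rho^+]$ with $\mathbb E[\rho^+-\rho']\le\varepsilon$ such that the following holds. For every stopping time $\rho\in[\alpha,\rho']$, some member of $\mathcal S$ is the upper branch on $[\alpha,\rho]$ and equals $\hat X$ on $[\rho,T]$.*

*There is a corresponding time $\rho^-$ for negative differences and lower branches.*

**Proof.** Let $(X^n)$ be dense in $\mathcal S$, and put $\kappa_t=2\kappa-C(t-\alpha)\in[\kappa,2\kappa]$. On $[\alpha,\beta]$, define
$$m_t=\sup_n\,\big(x^n_1(t)\wedge x^n_2(t)\big)^+1_{\{|x^n(t)|<\kappa_t\}}.$$
This process is optional and lower semicontinuous. It dominates the same expression for every member of $\mathcal S$.

Take stopping times $\theta\le\theta'\le\theta+h$ in $[\alpha,\beta]$, and take $0<\eta\le h$. Splice the $X^n$ and $\hat X$ at $\theta'$ to get a member with $|x(\theta')|<\kappa_{\theta'}$ and $x_j(\theta')\ge m_{\theta'}-\eta$. By (3.1), on $[\theta,\theta']$ it satisfies
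$$|x(t)|<\kappa_t,\qquad x_j(t)\ge\mathbb E_tm_{\theta'}-(C+1)h.$$
The drift of $e^{-\Lambda t}x_j$ is bounded by a constant $C_1$, and it is nonpositive where $x_1,x_2>0$. Letting $\eta\downarrow0$, we find that $\tilde m_t=e^{-\Lambda t}m_t$ satisfies
$$\tilde m_\theta\ge\mathbb E_\theta\Big[\tilde m_{\theta'}-C_1\int_\theta^{\theta'}1_{\{\mathbb E_tm_{\theta'}\le(C+1)h\}}dt\Big].$$

For arbitrary $\theta\le\theta'$, sum this over the partition $(\theta+kh)\wedge\theta'$. Let $t_h$ be the partition point following $t$. Lower semicontinuity and Fatou's lemma give $\liminf_{h\to0}\mathbb E_tm_{t_h}\ge m_t$. Hence $\tilde m$ satisfies (3.2), and Lemma 3.3 shows that it is a supermartingale.

Let $\rho^+$ be the first zero of $m$, capped at $\beta$. Then $m=0$ on $[\rho^+,\beta)$. If a member had $x_1,x_2>0$ at a rational time in this interval, Lemma 3.2 with small $\pi$ would make $m$ positive there. This proves part 1.

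The first times at which $m\le1/n$, capped at $\beta$, increase to $\rho^+$. Announce one of them, for large $n$. This gives $\rho'\in[\alpha,\rho^+]$ with $\mathbb E[\rho^+-\rho']\le\varepsilon$, such that $m>1/n$ on $[\alpha,\rho']$ whenever $\rho'>\alpha$.

For $\rho\in[\alpha,\rho']$, splicing gives a member with $x_j(\rho)\ge1/n$ on $\{\rho>\alpha\}$. Lemma 3.2 then gives members with
$$\pi/(2n)\le x_j(\rho)\le(2K+1)\pi\quad\text{on }\{\rho>\alpha\},$$
which converge to $\hat X$ on $[\rho,T]$ as $\pi\to0$. By Lemma 3.4, they converge to the upper branch on $[\alpha,\rho]$. Lemma 3.1 gives part 2. ∎

### 3.4 Good families

Some mixing is harmless, because it can be removed without affecting the opponent's decisions. Call $b_t$ *insensitive with levels $v<v'$* if
$$b_t\in H(L^2_t-v)\cap H(L^2_t-v').$$
Such a value is $0$ or $1$. Define insensitivity of $a_t$ in the same way, using $H(v-U^1_t)\cap H(v'-U^1_t)$.

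Let $\mathcal S$ be a closed family of solutions. Fix a sign $\varsigma$ and rationals $s\in[0,T)$ and $v<v'$. Let $\nu\ge s$ be the largest stopping time such that every member has $b$ insensitive with these levels a.e. on $[s,\nu)\cap\{\varsigma w(Y)>0\}$. It exists as an essential supremum. Let $\Gamma^\varsigma_1$ be the union of the intervals $[s,\nu)$ over all $s,v,v'$. Define $\Gamma^\varsigma_2$ likewise, with $a$ in place of $b$.

The *impurity* of a solution $X$ is the process
$$\iota^{\mathcal S}(X)=\sum_{\varsigma=\pm1}\big(1\wedge(\varsigma w(Y))^+\big)\Big[a(1-a)1_{(\Gamma_1^\varsigma)^c}+b(1-b)1_{(\Gamma_2^\varsigma)^c}\Big].$$
It takes values in $[0,1]$, and it decreases when $\mathcal S$ shrinks.

A family $\mathcal G$ of solutions is *good* if, for every $\hat X\in\mathcal G$ and every stopping time $\beta$,
$$\inf\Big\{\mathbb E\int_0^\beta\iota^{\overline{\mathcal G}}(X)\,dt\ :\ X\in\mathcal G,\ X=\hat X\text{ on }[\beta,T]\Big\}=0.\tag{3.7}$$

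**Lemma 3.6.** *For a closed family, it suffices to verify (3.7) with $\int_\alpha^\beta$ in place of $\int_0^\beta$, for intervals $[\alpha,\beta]$ that are regular for all members agreeing with $\hat X$ on $[\beta,T]$. In particular, the family of all solutions is good.*

**Proof.** Fix $\kappa>0$ and an arbitrary interval with $C(\beta-\alpha)\le\kappa$. All members agreeing with $\hat X$ after $\beta$ are within $\kappa$ of it on $[\alpha,\beta]$.

Cut the interval at the successive times at which $w(\hat Y)$ has moved by $\kappa$. There are a.s. finitely many pieces. A piece that starts with $w\ge10\kappa$, or with $w\le-10\kappa$, is regular for all these members. On any other piece, their impurity is at most $12\kappa$. To separate the three cases, split each piece into three consecutive stochastic intervals, at most one of which is nonempty on each path.

Apply the hypothesis backwards through the first $n$ pieces, with $n$ large. This gives $\mathbb E\int_\alpha^\beta\iota\,dt\le12\kappa\,\mathbb E[\beta-\alpha]+\varepsilon$ for any $\varepsilon>0$. Repeat this backwards over a grid of mesh $\kappa/C$, and let $\kappa\to0$, to get (3.7).

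For the family of all solutions, use the upper branch on $[\alpha,\beta]$ and extend it to $[0,\alpha]$ by Section 3.1. ∎

The next lemma treats the times at which neither branch is supplied by Lemma 3.5.

**Lemma 3.7.** *Let $\mathcal G$ be good and $\mathcal S=\overline{\mathcal G}$. Let $[\alpha,\beta]$ be regular for $\hat X\in\mathcal S$. If every member of $\mathcal S$ satisfies $x_1x_2\le0$ on $[\alpha,\beta)$, then $\iota^{\mathcal S}(\hat X)=0$ a.e. on $[\alpha,\beta)$.*

**Proof.** Consider a stochastic interval $[s,\nu)\subset[\alpha,\beta)$ with $s$ deterministic. Call it *vertical* if there are a member $X$, a constant $\eta>0$ and a fixed choice of sign such that $C(\nu-s)\le\eta/2$ and
$$x_1=0,\qquad\eta\le\pm x_2\le2\kappa\qquad\text{on }[s,\nu).$$
Define *horizontal* intervals by exchanging the indices. Let $O$ be the essential union of all vertical and horizontal intervals.

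*Step 1. For each member, a.e. on $[\alpha,\beta)\setminus O$, the bound $|x|\le\kappa$ implies $x=0$ or $x_1x_2<0$.*

By symmetry, it suffices to consider, for fixed $t$ and $\delta>0$, the event
$$E=\{\alpha<t<\beta,\ x_1(t)=0,\ \delta\le x_2(t)\le\kappa\}.$$
Let $s<t$ with $C(t-s)\le\kappa$, and put $\psi_r=\delta\,\mathbb P(E|\mathcal F_r)-C(t-r)$. Let $\theta$ be the first $r\ge s$ with $\psi_r\le0$, capped at $t$. On $\{s<\alpha\}$, put $\theta=s$ instead. Then $[s,\theta)\subset[\alpha,\beta)$.

At $\theta$, splice $X$ on $E'=E\cap\{\theta=t\}$ with $\hat X$ elsewhere, and call the result $X'$. On $\{\theta>s\}$ we have $\psi_\theta=\delta1_{E'}$. So, for $r\in[s,\theta)$, (3.1) gives $|x'(r)|\le2\kappa$ and
$$x'_2(r)\ge\mathbb E_r[\psi_\theta-C(\theta-r)]=\psi_r>0.$$
Thus $u'_2\ge0$ there. Since $x'_1(\theta)=0$, (3.5)–(3.6) give $x'_1\ge0$. The hypothesis then forces $x'_1=0$. Hence $[s,\theta)$ is covered, up to a null set, by countably many vertical intervals.

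On $E$ we have $\psi_t=\delta$, so $\theta=t$ once $s$ is close enough to $t$. Therefore $O$ has left density one at $t$, a.s. on $E$. Fubini's theorem and Lebesgue's density theorem finish the step.

*Step 2. The impurity of $\hat X$ vanishes a.e. on $O$.*

By symmetry, take a vertical interval $[s,\nu)$ whose member $X$ has $x_2\le-\eta$. Since $x_1=0$, (3.5)–(3.6) give $u_2=0$ there. Thus $\hat b$ satisfies (2.4) at every level between $Y^2$ and $\hat Y^2$. In particular, $\hat b$ is pure there.

Every member $X'$ has $x'_1\ge0$ on $[s,\nu)$. Otherwise $\pi x'+(1-\pi)x$ would have two negative coordinates for small $\pi$, and Lemma 3.2 would contradict the hypothesis.

Fix $X'$ and a rational $t>s$, and put $E=\{t<\nu,\ x'_1(t)>0\}$. Let $\theta$ be the first $r\ge s$ with $\mathbb P(E|\mathcal F_r)=0$, capped at $t$. Then $\theta\le\nu$ and $E\subset\{\theta=t\}$. For $\varepsilon<\eta/2$, Lemma 3.2 and splicing at $\theta$ give a member $X''$ with
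$$|x''(\theta)|\le\varepsilon,\qquad x''_1(\theta)>0\text{ on }E,\qquad x''(\theta)=0\text{ on }E^c.$$

On $[s,\theta)$ we have $|x''|<\eta$. So $x''_2>x_2$, and therefore $u''_2\ge u_2=0$. The equation for $x''_1$ now gives $x''_1>0$ there. It follows that $u''_1\ge\hat a(1-\hat a)$, and the hypothesis gives $x''_2\le0$. On $\{s<\theta\}$, the equation for $x''_2$ yields
$$0\ge x''_2(s)\ge-\varepsilon+ce^{-\Lambda T}\,\mathbb E_s\int_s^\theta\hat a(1-\hat a)\,dr.$$
Letting $\varepsilon\to0$ shows that $\hat a$ is pure a.e. on $[s,\theta)$.

Let $\nu_0$ be the supremum of these times $\theta$, over rational $t$ and a dense sequence of $X'$. Then $\hat X$ is pure a.e. on $[s,\nu_0)$. On $(\nu_0,\nu)$, every member $X'$ has $x'_1=0$, and hence $(b'-\hat b)(L^1-\hat Y^1)=0$ a.e.

Suppose that $b'\ne\hat b$ and $\varsigma w(Y')>0$ at such a point. Then $(\hat Y^1,L^2)$ lies on the vertical segment between $\hat Y$ and $Y'$. Since $w$ is monotone in $y^2$, this point is not on $\mathcal C_t$. So $L^1\ne\hat Y^1$, which is a contradiction.

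Thus $b'=\hat b$ a.e. on $(\nu_0,\nu)\cap\{\varsigma w(Y')>0\}$. Locally in time, there are rationals $v<v'$ between $Y^2$ and $\hat Y^2$, and $\hat b$ is insensitive with these levels. Hence $(\nu_0,\nu)\subset\Gamma_1^\varsigma$, which completes the step.

*Step 3. The impurity of $\hat X$ vanishes a.e. on $[\alpha,\beta)\setminus O$.*

Fix $s$ and $h\le\kappa/(2C)$. Put $\theta=(s+h)\wedge\beta$ on $\{\alpha\le s<\beta\}$, and $\theta=s$ elsewhere. Since $\mathcal G$ is good and dense in $\mathcal S$, there are $X^n\in\mathcal G$ with
$$\mathbb E|x^n(\theta)|+\mathbb E\int_s^\theta\iota^{\mathcal S}(X^n)\,dt\to0.$$
By (3.1), $\sup_{[s,\theta]}|x^n|\le Ch+o(1)$ in probability.

By Tanaka's formula, the finite-variation part of $|x^n_j|$ dominates the drift of $x^n_j$ multiplied by $\operatorname{sgn}x^n_j$. This holds for both conventions $\operatorname{sgn}0=\pm1$. Where $|x^n|\le\kappa$ outside $O$, Step 1 and (3.5)–(3.6) therefore bound it below by $c|u^n_{3-j}|\,dt$. Elsewhere it is at least $-C\,dt$. So, for $F\in\mathcal F_s$,
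$$c\,\mathbb E\Big[1_F\int_s^\theta1_{O^c}(|u^n_1|+|u^n_2|)\,dt\Big]\le2C\,\mathbb E\Big[1_F\int_s^\theta1_O\,dt\Big]+o(1).$$
We also have $\iota^{\mathcal S}(\hat X)\le\iota^{\mathcal S}(X^n)+|u^n_1|+|u^n_2|+|x^n|$. Using Step 2 and letting $n\to\infty$, we obtain
$$\mathbb E_s\int_s^\theta\iota^{\mathcal S}(\hat X)\,dt\le\frac{2C}c\,\mathbb E_s\int_s^\theta1_O\,dt+Ch^2.$$
For bounded progressive $\phi$, the average $h^{-1}\mathbb E_s\int_s^{s+h}\phi_t\,dt$ converges to $\phi_s$ in $L^1(ds\otimes d\mathbb P)$. Dividing by $h$ therefore gives $\iota^{\mathcal S}(\hat X)\le(2C/c)1_O$ a.e. on $[\alpha,\beta)$. ∎

**Proposition 3.8.** *If $\mathcal G_1\supset\mathcal G_2\supset\cdots$ are good families, then $\mathcal S=\bigcap_i\overline{\mathcal G_i}$ is good.*

**Proof.** Write $\iota=\iota^{\mathcal S}$.

*Step 1.* Let $[\alpha,\theta]$ be regular for $X\in\mathcal S$. Let $\rho_i^\pm$ be the times given by Lemma 3.5 for $\overline{\mathcal G_i}$, and let $\rho^\pm$ be their decreasing limits. Lemma 3.7 applies on $[\rho_i^+\vee\rho_i^-,\theta]$. Hence
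$$\iota(X)=0\quad\text{a.e. on }[\rho^+\vee\rho^-,\theta).\tag{3.8}$$

Given $\eta>0$, choose $\rho'_i$ in Lemma 3.5 with error $2^{-i}\eta$, and put $\rho=\inf_i\rho'_i$. Then $\rho\le\rho^+$ and $\mathbb E[\rho^+-\rho]\le\eta$. Every $\overline{\mathcal G_i}$ has a member that is the upper branch on $[\alpha,\rho]$ and equals $X$ afterwards. By Lemma 3.1, $\mathcal S$ has such a member too. Call it $X^+$, and define $X^-$ in the same way from $\rho^-$.

*Step 2.* Let $\hat X$ and $[\alpha,\beta]$ be as in Lemma 3.6. Consider
$$\Psi(X,\theta)=\mathbb E\int_\theta^\beta\iota(X)\,dt+\varepsilon\,\mathbb E\theta,$$
where $X\in\mathcal S$ agrees with $\hat X$ after $\beta$, and $\theta\in[\alpha,\beta]$ is a stopping time. Choose $(X,\theta)$ within $\varepsilon^2$ of the infimum. Comparison with $(\hat X,\beta)$ gives $\mathbb E\int_\theta^\beta\iota(X)\,dt\le\varepsilon T+\varepsilon^2$.

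Apply Step 1 to $X$ on $[\alpha,\theta]$. By (3.8) and the purity of the lower branch,
$$\Psi(X^-,\rho^+)\le\Psi(X,\theta)+\eta-\varepsilon\,\mathbb E[\theta-\rho^+].$$
Since $\eta$ is arbitrary, $\mathbb E[\theta-\rho^+]\le\varepsilon$. The purity of the upper branch now gives
$$\mathbb E\int_\alpha^\beta\iota(X^+)\,dt\le\eta+\varepsilon+\varepsilon T+\varepsilon^2.$$
Lemma 3.6 finishes the proof. ∎

### 3.5 Completion of the proof

*Step 1. A solution with zero impurity.* By Lemma 3.6, Proposition 3.8 and Zorn's lemma, there is a minimal closed good family $\mathcal S$. Write $\iota=\iota^{\mathcal S}$, and put
$$I(X)=\sup_t\Big\|\mathbb E_t\int_t^T\iota(X)\,ds\Big\|_\infty,\qquad\mathcal G^\varepsilon=\{X\in\mathcal S:I(X)<\varepsilon\}.$$

Take a member of $\mathcal S$, a stopping time $\beta$ and $h>0$, and let $t_k=\beta\wedge kh$. Work backwards in $k$, using goodness at $t_{k+1}$ and countable splicing at $t_k$. This modifies the member before $\beta$ so that $\mathbb E_{t_k}\int_{t_k}^{t_{k+1}}\iota\,ds\le h^2$ a.s. for every $k$. Consequently,
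$$\mathbb E_t\int_{t\wedge\beta}^\beta\iota\,ds\le h(1+T)\qquad\text{for all }t.$$
If the member was spliced at $\beta$ from $X,X'\in\mathcal G^\varepsilon$, the result has $I\le\max(I(X),I(X'))+h(1+T)$. Taking $h$ small shows that $\mathcal G^\varepsilon$ is nonempty (use $\beta=T$), allows splicing, and is good.

By Proposition 3.8 and minimality, $\mathcal G^\varepsilon$ is dense in $\mathcal S$. The map $X\mapsto\mathbb E\int_0^T\iota(X)\,dt$ is upper semicontinuous, because $Y$ converges strongly, $(a,b)$ converges weakly, and $\iota$ is concave in $(a,b)$. So the sets where this map is below $1/n$ are open and dense. Baire's theorem gives $X\in\mathcal S$ with $\iota(X)=0$ a.e.

*Step 2. Removing the harmless mixing.* If $a\in(0,1)$ and $w(Y)=0$, then $Y=(U^1,U^2)$. Replacing $a$ by $0$ there changes nothing in (2.3). Do the same for $b$.

The sets $\{\varsigma w(Y)>0\}$ are open in time. Hence $\{0<a<1\}$ is now covered, up to a null set, by countably many stochastic intervals on each of which $b$ is insensitive with fixed levels. The same holds with $a$ and $b$ exchanged.

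Take one such interval, with levels $v<v'$, and put $\eta=(v'-v)/4$. Cut it into consecutive pieces $[\alpha,\beta]$ of length at most $\eta/C$, on which $|Y^2-Y^2_\alpha|\le\eta$. On a given piece, let $\chi=1$ if $Y^2_\alpha\le(v+v')/2$, and $\chi=-1$ otherwise. The set of $y$ with $b_t\in H(L^2_t-y)$ is an interval containing $v$, $v'$ and $Y^2_t$. It therefore contains $Y^2_t+\chi z$ for all $z\in[0,\eta]$.

Put $q=\chi\lambda_1(U^2-Y^2)$. On $\{0<a<1\}$, let $a^+=1_{\{q>0\}}$ and $a^-=1_{\{q\le0\}}$. Elsewhere let $a^\pm=a$. The process $Y^2+\chi z$ satisfies the second equation in (2.3), with $a'$ in place of $a$, when
$$dz=\big[(\lambda_1a'+\lambda_2b)z-(a'-a)q\big]dt+dM\tag{3.9}$$
for a martingale $M$.

Let $z^+$ solve (3.9) backwards, with $a'=a^+$ and $z^+_\beta=0$. Then $0\le z^+\le\eta$. Let $z^-$ solve it forwards, with $a'=a^-$, $M=0$ and $z^-_\alpha=0$. Then $z^-\ge0$. These two continuous processes meet no later than $\beta$. Use $(z^-,a^-)$ until they first meet, and $(z^+,a^+)$ afterwards.

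The resulting $z$ lies in $[0,\eta]$ and vanishes at both ends of the piece. The process $Y^1$ is unaffected, because $a$ changes only where $Y^1=U^1$. We obtain a solution with the same $b$, with $a$ pure on the piece, and with $(Y,a,b)$ unchanged outside it.

Repeat this over all pieces and all intervals. At each point, $a$ changes at most once. So the solutions converge to one in which $a$ is pure a.e. We have not changed $b$, and we have not changed $a$ where it was insensitive. The same procedure can therefore be applied to $b$, and it gives a pure solution.

*Step 3. Verification.* We may use predictable versions of all progressive processes, since the Poisson times avoid $\mathbb F$-progressive null sets. For $\sigma\in\mathcal R^1$, put $\zeta=\sigma\wedge\tau_B\wedge T$. Then
$$R^1(\sigma,\tau_B)\ge Y^1_\zeta+\int_0^\zeta b_t(L^1_t-Y^1_t)\,dN^2_t-\int_0^\zeta(Y^1_t-U^1_t)^+\,dN^1_t,$$
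with equality for $\sigma=\sigma_A$. By (2.3)–(2.4), the right-hand side is the value at $\zeta$ of a $\mathbb G$-martingale starting at $Y^1_0$.

This proves the assertion for Player I, and the proof for Player II is symmetric. Starting the integrals at a $\mathbb G$-stopping time proves the last assertion of Theorem 2.2. ∎

## 4 Connection with stochastic differential games via randomized stopping

Following [10] and [14, Section 4], let the players accept a signal at time $t$ with probabilities $a_t$ and $b_t$. These are $\mathbb F$-progressive controls with values in $[0,1]$. With $\Pi^{a,b}_t=\exp(-\int_0^t(\lambda_1a_s+\lambda_2b_s)\,ds)$, the criteria become
$$J_i(a,b)=\mathbb E\Big[\int_0^T\Pi^{a,b}_t(\lambda_1a_tU^i_t+\lambda_2b_tL^i_t)\,dt+\Pi^{a,b}_T\xi^i\Big].$$
In particular, $J_i(1_A,1_B)=\mathbb E[R^i(\sigma_A,\tau_B)]$.

**Proposition 4.1.** *For arbitrary bounded payoffs $L^i,U^i,\xi^i$, the Nash equilibria of this differential game are exactly the controls of solutions of (2.3)–(2.4). The equilibria of the Dynkin game in region strategies correspond exactly to the pure solutions. Under Assumption 2.1, the differential game therefore has a bang-bang equilibrium.*

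**Proof.** Given $(a,b)$, let $Y$ solve the linear system (2.3). Then $J_i(a,b)=Y^i_0$, and Itô's formula gives
$$J_1(a',b)-J_1(a,b)=\lambda_1\mathbb E\int_0^T\Pi^{a',b}_t(a'_t-a_t)(U^1_t-Y^1_t)\,dt.$$
This is nonnegative for all $a'$ if $a$ satisfies (2.4). Otherwise it is negative for the region strategy $a'=1_{\{Y^1>U^1\}}$. The same argument applies to Player II. Finally, the verification in Section 3.5 used only boundedness of the payoffs. ∎

## 5 Examples

### 5.1 Example I: Different risk attitudes and discount rates

Let $f,L,U,\xi$ be bounded, and let $g_1,g_2$ be continuous and strictly increasing. Then (2.1) satisfies Assumption 2.1. The equilibrium certainty equivalents are $g_i^{-1}(Y^i_0)$.

This includes the pair $g_1(x)=x$, $g_2(x)=-e^{-\gamma x}$ proposed in [14, Section 6]. It also includes S-shaped functions, and pairs that are not ordered by risk aversion. The players may have different discount rates and running payoffs as well.

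### 5.2 Example II: Wars of attrition and preemption games

Let $L^i,U^i$ be bounded, continuous and adapted, with
$$(U^1_t-L^1_t)(U^2_t-L^2_t)>0\qquad\text{for all }t\in[0,T].\tag{5.1}$$
If both factors are positive, each player prefers that the other stop. Take $G^i_t(x)=L^i_t+x(U^i_t-L^i_t)$, $L=0$ and $U=1$. If both are negative, each player prefers to stop herself, and we exchange the roles of $L$ and $U$ in this construction.

In either case, Theorem 2.2 gives an equilibrium in region strategies for all bounded terminal payoffs.

### 5.3 Example III: Exercise fees

The sign in (5.1) cannot be reversed.

**Proposition 5.1.** *Let $\lambda_1=\lambda_2=1$, and let $p,q$ be constants with $pq<0$. Put $\xi^1=\xi^2=0$ and*
$$U^1_t=-\tfrac p2(T-t),\quad L^1=U^1-p,\qquad L^2_t=\tfrac q2(T-t),\quad U^2=L^2+q.$$
*The only solution of (2.3)–(2.4) has $a=b=\frac12$ a.e. Hence there is no equilibrium in region strategies, even with regions depending on $W$.*

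**Proof.** For a solution, put $x=Y^1-U^1$ and $y=L^2-Y^2$. Up to martingale terms,
$$dx=\big[(a+b)x+p(b-\tfrac12)\big]dt,\qquad dy=\big[(a+b)y+q(a-\tfrac12)\big]dt.$$
By (2.4), $2a-1$ and $2b-1$ are subgradients of $|\cdot|$ at $x$ and $y$. Apply Tanaka's formula to $V=|x|/|p|+|y|/|q|$ with these subgradients. The two cross terms cancel because $pq<0$. So $V$ is a nonnegative submartingale with $V_T=0$.

Thus $x=y=0$, which forces $a=b=\frac12$. These values do give a solution. The last assertion follows from Proposition 4.1. ∎

Take $p=-\varepsilon$ and $q=\varepsilon$, and subtract $\varepsilon$ from all of Player II's payoffs. The result is the risk-neutral zero-sum game with $r=f=\xi=0$, $U_t=\varepsilon(T-t)/2$ and $L=U+\varepsilon$, modified by fees. Player II pays a third party $2\varepsilon$ if she stops, and $\varepsilon$ if the game reaches maturity. So arbitrarily small fees can force randomization, while no difference in risk attitudes can.

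## 6 Conclusions

We have shown that Poisson Dynkin games keep an equilibrium in stopping regions when the two players have different risk-sensitive functions. The reason is that both stopping payoffs lie on one increasing curve in the plane of utilities. An exercise fee destroys this structure, and it can destroy the equilibrium too.

Several questions remain. We assumed bounded payoffs and a fixed horizon. The proof is not constructive, and we do not know whether Markovian payoffs always admit Markovian regions. Lemmas 3.2 and 3.3 use the Brownian filtration, so payoffs driven by jump processes would need a different argument.
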